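# A Short Proof That k-Jump Algorithms Have Incomparable Data Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

The k-jump algorithms of Liu, Wang, Zhang and Zhu disclose micro-data safely even when the adversary knows the algorithm. Their main theorem says that different members of this family have incomparable data utility. Its proof treats several cases separately and uses several constructions. In this paper, we derive the theorem from one construction, in which the only calculation is a count of triples. The proof covers every pair of jump distance vectors, except those that differ only in ways that can never affect the output. It uses the same privacy property as the original examples, namely that no sensitive value has ratio above 1/2, and it likewise ranks disclosing nothing as the worst outcome. For each pair, both directions of the comparison occur on a single sequence of strictly coarser and coarser generalizations.

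## 1 Introduction

A data owner who publishes a table usually tries several generalizations, from the most useful to the least, and releases the first acceptable one. An adversary who knows this procedure learns that the earlier candidates were rejected, and this can reveal sensitive values [6, 8]. A safe algorithm must therefore test privacy on the *disclosure set*, which contains the tables that are consistent with both the release and the earlier rejections. Under the *k-jump strategy* [3, 4], a candidate that looks acceptable but fails this test makes the algorithm jump ahead by a prescribed distance.

Table 1 shows how the distance can matter. Of eight patients, the first two have cancer and the rest have six other, distinct conditions. No patient may be linked to a condition with probability above 1/2.

| Function | Groups of patients |
|---|---|
| $g_1$ | {1,2}, {3,4,5,6}, {7,8} |
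| $g_2$ | {1,2,3,4,5,6}, {7,8} |
| $g_3$ | {1,2,3,4,5,6,7,8} |

*Table 1: Three Generalizations of a Small Table*

The function $g_1$ is rejected at once. The function $g_2$ looks acceptable, but its release would show that $g_1$ was rejected because of patients 1 and 2, so the algorithm jumps. With distance 2 it misses $g_3$. With distance 1 it releases $g_3$, since the cancer patients are then as likely to be 7 and 8 as 1 and 2.

Two kinds of tables arrive at $g_3$ here. Some *jump* there, and the others *walk* there, one rejection at a time. The walking tables provide cover for the jumping ones. Our proof uses three cancer patients instead of two, which lets us adjust the proportion of the two kinds. When the jumping tables are a minority, the shorter jump rescues them. When they are a majority, they spoil the release for the walking tables too, and the longer jump wins by keeping them away.

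This paper makes two contributions. First, it gives a short, self-contained proof of the incomparability theorem [4, Theorems 2–4], with no case distinction on the jump distances. Second, the proof gives a slightly stronger statement: the same functions serve for both directions, and each function strictly coarsens the previous one.

Section 2 discusses earlier work. Sections 3 and 4 define the model and the algorithms. Section 5 proves the theorem and two optional refinements, and Section 6 concludes.

## 2 Related Work

### 2.1 Disclosure with Publicly Known Algorithms

Inference from knowledge of the algorithm was identified by Wong et al. [6], as the minimality attack, and by Zhang, Jajodia and Brodsky [8]. The inference that triggers the jump in our construction is an instance of their attack. Bounding the ratio of a sensitive value is a standard form of $\ell$-diversity [5], and Xiao, Tao and Koudas [7] give algorithms that enforce it against such an adversary. Cormode et al. [1] show that symmetry limits the attack, and Section 5.2 uses an elementary argument in that spirit.

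### 2.2 Incomparability of Data Utility

Zhang et al. [9] found that the inclusive and exclusive strategies have incomparable utility. The exclusive strategy is the special case in which every jump ends in disclosing nothing. The k-jump family was introduced in [3], developed in [4], and presented again in [2, Chapter 3]. We compare with the proof in [4], and we know of no simpler one.

That proof has three parts. Distance 1 is compared with larger distances by classifying 7776 tables on fifteen records and computing their earlier disclosure sets. Two constant distances above 1 are compared using two more tables. General vectors are split into three cases, in which the required evaluation paths are listed but tables realizing them are not given.

We keep several ideas from [4]. One algorithm can beat another either because the other skips an iteration or because their disclosure sets differ. One repeated value among distinct values makes a convenient example. Extra records can be used to order the functions by utility. What we add is a single configuration that produces both kinds of win for arbitrary vectors. No result of these papers is used in our proofs.

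## 3 The Model

We use the model of [4]. Fix a set of *records*, identified by their quasi-identifiers, and a multiset of sensitive values of the same size. A *table* assigns these values to the records, and $T$ is the set of all tables.

A *generalization function* $g_j$ is given by a partition of the records into *groups*. The generalization $g_j(t)$ reports the multiset of values in each group. The *permutation set* of $t$ under $g_j$ is
$$per_j(t)=\{t'\in T: g_j(t')=g_j(t)\}.$$

In a nonempty set $S\subseteq T$, the *ratio* of a value $v$ at a record $r$ is the fraction of tables in $S$ that assign $v$ to $r$. Unless stated otherwise, the privacy property is the one used in the constructions of [4]: $S$ *passes* if every ratio is at most $1/2$, and *fails* otherwise. In $per_j(t)$, the ratio of $v$ at $r$ is the share of $v$ in the group of $r$. Thus $per_j(t)$ fails exactly when one value fills more than half of some group.

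The functions $g_1,\dots,g_n$ are listed in non-increasing order of utility. As in [4], the output $g_j(t)$ is *better* than $g_{j'}(t)$ if $j<j'$, and every generalization is better than the output $\emptyset$, which discloses nothing.

We call $g_1,\dots,g_n$ a *strict chain* if each partition differs from the previous one and is obtained from it by merging groups. On a strict chain, "better" means strictly better under every utility measure that penalizes merging, such as discernibility.

## 4 The k-Jump Strategy

### 4.1 The Algorithm Family

Let $\vec k$ be a vector of $n$ positive integers. On input $t$, the algorithm $a_{jump}(\vec k)$ starts at iteration 1. At iteration $j\le n$ it acts as follows.

1. If $per_j(t)$ fails, it moves to iteration $j+1$.
2. Otherwise it tests the *disclosure set*
$$ds_j(t)=\{t'\in per_j(t): \text{the run on } t' \text{ visits iteration } j\}.$$
If this set passes, it outputs $g_j(t)$. If not, it *jumps* to iteration $j+\vec k[j]$.

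Beyond iteration $n$ it outputs $\emptyset$. The definition is not circular, because whether a run visits $j$ depends only on earlier iterations.

### 4.2 Two Properties

Every run visits iteration 1, so $ds_1(t)=per_1(t)$ and no jump starts there. Also, all jumps beyond $n$ have the same effect. Both facts are noted in [4], and they lead to the following definition.

**Definition 1.** The *destination* of $\vec k$ at $j$ is $\min(j+\vec k[j],\,n+1)$. Two vectors are *equivalent* if their destinations agree at every $j$ with $2\le j\le n$.

**Proposition 1.** *Equivalent vectors give the same output on every table, for any generalization functions and any privacy property.*

*Proof.* By induction on $j$, the same tables visit iteration $j$ under both vectors. The same sets are therefore tested there, and any jump has the same destination. □

Equivalent vectors thus name the same algorithm. They must be excluded from any incomparability statement, although the wording of [4, Theorem 4] does not exclude them. The equivalence classes are the $(n-1)!$ algorithms counted in [4, Section 4.2.3].

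The second property lets us ignore all sensitive values but one, which we write as $*$ and call a *star*.

**Lemma 1.** *Let $g_1,\dots,g_n$ be a strict chain in which every group has at least two records. Suppose that each value other than $*$ occurs once. Then a set tested by a k-jump algorithm passes if and only if the ratio of $*$ is at most $1/2$ at every record.*

*Proof.* Two tables with the same generalization under $g_1$ have the same generalization under every $g_j$. Their runs therefore test the same sets and visit the same iterations. Hence every tested set is a disjoint union of sets of the form $per_1(t)$. A value that occurs once has ratio at most $1/2$ in each of these, and so also in their union. □

## 5 Data Utility Comparison

Section 5.1 contains the whole proof of the main theorem. Sections 5.2 and 5.3 are refinements on which it does not depend.

### 5.1 $a_{jump}(\vec k)$ vs. $a_{jump}(\vec k')$

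**Theorem 1.** *Let $\vec k$ and $\vec k'$ be inequivalent vectors of length $n$. Under the ratio bound $1/2$, there exist a strict chain $g_1,\dots,g_n$ and two tables in the same set $T$ such that $a_{jump}(\vec k)$ gives the better output on one table and $a_{jump}(\vec k')$ gives the better output on the other.*

*Proof.* Choose $i\ge2$ at which the destinations differ. We may assume that $\vec k$ has the smaller destination $m$, so $i<m\le n$. Call $a_{jump}(\vec k)$ the *short* algorithm and $a_{jump}(\vec k')$ the *long* one. A jump from $i$ lands on $m$ under the short algorithm and beyond $m$ under the long one.

**The construction.** A *block* consists of four disjoint sets of records with sizes
$$|A|=2,\qquad |B|=b,\qquad |C|=|D|=5.$$
Take two disjoint blocks, one with $b=6$ and one with $b=11$, and partition each as in Table 2.

| Function $g_j$ | Groups within a block |
|---|---|
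| $1\le j<i$ | $A,\ B,\ C,\ D$ |
| $i\le j<m$ | $A\cup B,\ C,\ D$ |
| $m\le j\le n$ | $A\cup B\cup C\cup D$ |

*Table 2: The Construction*

To make the chain strict, add $n$ further pairs of records. Let $g_j$ merge the first $j$ pairs into one group and leave each other pair as its own group. The sensitive values are three stars together with distinct other values. By Lemma 1, only the stars matter.

Fix either block, and consider the tables whose three stars all lie in it. The block is a union of groups under every $g_j$, so the permutation sets of these tables contain only tables of this kind. Call such a table, and its triple of starred records,

- *jumping* if both records of $A$ have stars;
- *walking* if all three stars lie in $C$, or all three lie in $D$.

There are $b+10$ jumping triples and $2\binom53=20$ walking triples. We follow these tables through the three rows of Table 2.

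**Step 1: iterations $1$ to $i-1$.** Since $b\ge6$, stars fill more than half of a group exactly for the jumping and walking tables. These tables move one iteration at a time to $i$. All the others are disclosed at iteration 1, because $ds_1=per_1$.

**Step 2: iterations $i$ to $m-1$.** The permutation sets of a walking table still fail, so it reaches $m$ under both algorithms. For a jumping table $t$, the set $per_i(t)$ passes. This set contains no walking table, since those have no star in $A\cup B$. By Step 1, all tables in $ds_i(t)$ are therefore jumping, and the ratio of $*$ on $A$ is 1. So $t$ jumps from $i$, and it visits $m$ only under the short algorithm.

**Step 3: iteration $m$.** The block is now one group. For a table $t$ that visits $m$, the set $per_m(t)$ passes, and each triple in the block is starred in equally many of its tables. By Steps 1 and 2, $ds_m(t)$ consists of the walking tables of $per_m(t)$ under the long algorithm, and of its walking and jumping tables under the short one.

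We can therefore compute ratios by counting triples. A record of $A$ lies in every jumping triple, and any other record of the block lies in exactly one. A record of $C\cup D$ also lies in $\binom42=6$ walking triples. This gives Table 3.

| Algorithm | Record in $A$ | Record in $B$ | Record in $C\cup D$ |
|---|---|---|---|
| long | $0$ | $0$ | $6/20$ |
| short | $(b+10)/(b+30)$ | $1/(b+30)$ | $7/(b+30)$ |

*Table 3: The Ratio of a Star in $ds_m(t)$*

Thus $ds_m(t)$ always passes under the long algorithm, and it passes under the short one exactly when $b\le10$.

**The two tables.** On a jumping table of the block with $b=6$, the short algorithm discloses under $g_m$, while the long one jumps over $m$. On a walking table of the block with $b=11$, the long algorithm discloses under $g_m$, while the short one rejects $g_m$ and moves beyond it. Each algorithm is therefore better on one of the two tables. □

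Theorem 1 is [4, Theorem 4] for every pair of vectors that Proposition 1 does not rule out. It also contains [4, Theorems 2 and 3]: two constant distances $1\le k<k'$ have different destinations at iteration 2 whenever $n\ge k+2$.

### 5.2 The Case When Both Algorithms Disclose

In Theorem 1 the worse output may be $\emptyset$. This cannot always be avoided. When $n=3$, all algorithms disclose the same tables at iterations 1 and 2, so two outputs can differ only as $g_3(t)$ against $\emptyset$. It can be avoided when the two relevant jumps stay in range.

**Proposition 2.** *With $i$ and $m$ as in the proof of Theorem 1, suppose that $i+\vec k'[i]\le n$ and $m+\vec k[m]\le n$. Then the chain and the tables can be chosen so that neither algorithm outputs $\emptyset$ on either table.*

*Proof.* Use three copies of each block. Partition each copy as before for $j\le m$, and merge all six into one group for $j>m$. The analysis up to iteration $m$ is unchanged. On each of the two tables $t$, the losing algorithm jumps to some iteration $e$ with $m<e\le n$, and $per_e(t)$ passes.

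Consider the permutations of the block records that exchange copies of a block or move records within a group of $g_1$. They preserve every partition and the privacy property. By induction on the iteration, they do not change which iterations a table visits. They also preserve $per_e(t)$, and hence $ds_e(t)$.

Under the group they generate, every block record has an orbit of at least six records. The ratios of $*$ on an orbit are equal and sum to at most 3, so each is at most $1/2$. By Lemma 1, the losing algorithm outputs $g_e(t)$. □

For constant distances $k<k'$, the hypothesis holds with $i=2$ whenever $n\ge\max(k',2k)+2$.

### 5.3 Other Ratio Bounds

Incomparability cannot hold for every privacy property, since a property that accepts everything makes all algorithms stop at $g_1$. It does hold at every level of diversity.

**Proposition 3.** *For each integer $\ell\ge2$, Theorem 1 remains true with the ratio bound $1/\ell$ in place of $1/2$.*

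*Proof.* Take $|A|=\ell$, $|B|=b\ge3\ell$ and $|C|=|D|=3\ell-1$, and replace the added pairs by sets of size $\ell$. All groups have at least $\ell$ records, so the proof of Lemma 1 applies with the bound $1/\ell$. Call a table jumping if it has at least two stars in $A$. Steps 1 and 2 hold as before. In particular, $ds_i(t)$ fails for a jumping table because the $\ell$ ratios of $*$ on $A$ sum to at least 2.

In Step 3, the ratio of $*$ is constant on each of $A$, $B$ and $C\cup D$. The last two sets have at least $3\ell$ records each, so only $A$ can violate the bound. Hence $ds_m(t)$ passes under the long algorithm. Under the short one, it passes exactly when $A$ contains at most one star on average.

The triples that reach $m$ under the short algorithm have two, three or no records in $A$. Their numbers are, respectively,
$$x=\binom\ell2(b+6\ell-2),\qquad y=\binom\ell3,\qquad w=2\binom{3\ell-1}3.$$
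The condition is $2x+3y\le x+y+w$, that is, $x+2y\le w$. It is false for large $b$. It is true for $b=3\ell$, where
$$w-x-2y=\tfrac16(\ell-1)(25\ell^2-44\ell+12)>0.$$
One block of each kind gives the two tables as before. □

## 6 Conclusion

Any two k-jump algorithms of the same length either always agree or have incomparable data utility under the ratio bound $1/2$, and the same holds for every bound $1/\ell$ with integer $\ell\ge 2$. Both directions have one cause. A shorter jump brings additional tables into a later disclosure set, which helps those tables when they are few and harms the others when they are many. As in [4], the result asserts that suitable functions and tables exist for each pair of algorithms. It does not compare the algorithms on typical data.
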